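# The Cost of Faithful Polynomial Evaluation: Lower Bounds for Compensated Algorithms and a Subquadratic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compensated Horner algorithm doubles the accuracy of Horner's rule by multiplying $2n-1$ numbers by the argument $x$ instead of $n$, an exact product being counted once. We prove that this count is optimal for $n\ge3$, in the following setting. Programs are deterministic, may use tests and arbitrary constants, have an unbounded exponent range, and run in a precision that is large compared with their length. Each value that depends on the coefficients is charged the largest degree in $x$ of a factor that multiplies it. For $K\ge2$ and $n\ge 2K-1$, every program that is faithful up to condition numbers of order $\mathbf u^{1-K}$ pays at least $Kn-K(K-1)/2$. This is attained for $K=2$, and to within $(K-1)(K-2)/2$ in general. In particular, such programs need $\Omega(n^2)$ products to be always faithful if they multiply only by constants, by $x$ and by its pieces. We then show that powers of $x$ avoid this quadratic cost. For $t$-bit significands and $E$-bit exponents, a Monte Carlo algorithm returns the correctly rounded value in $\widetilde O(n^{3/2}t+nE)$ bit operations, for every condition number.

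## 1 Introduction

### 1.1 Motivation

Horner's rule evaluates a polynomial $p$ of degree $n$ with $n$ multiplications. In exact arithmetic this is optimal, as conjectured by Ostrowski and proved by Pan [15, 16]. In floating point arithmetic, the same $n$ multiplications may give no correct digit once the condition number $\operatorname{cond}(p,x)$ approaches $1/\mathbf u$, where $\mathbf u$ is the unit roundoff.

Compensated algorithms recover the lost digits by computing their own rounding errors. Their $K$-fold versions [3, 8] return a value $y$ with
$$
\frac{|y-p(x)|}{|p(x)|}=O(\mathbf u)+O(\mathbf u^K)\operatorname{cond}(p,x). \tag{1}
$$
Langlois and Louvet [12] proved that the compensated Horner algorithm, the case $K=2$, is *faithful* for condition numbers up to about $1/(8n^2\mathbf u)$: its result is one of the floating point numbers that enclose $p(x)$. They asked for an adaptive algorithm that is faithful for every condition number.

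This paper asks what faithfulness must cost. Very little seems to be known about lower bounds. Kornerup, Lefèvre, Louvet and Muller [11] proved that the TwoSum algorithm is minimal. The theory of Demmel, Dumitriu, Holtz and Koev [5] concerns which expressions can be evaluated accurately. Lower bounds for polynomial evaluation, from [16] to the recent [1], assume exact arithmetic and do not see the condition number. They cannot exclude a clever use of rounding that would give (1) with $n$ products.

Our main result is an Ostrowski–Pan theorem for accuracy (Theorem 8 in Section 3). We define a *weight* that charges products according to the degree in $x$ of the multiplier. Horner's rule has weight $n$. For $K\ge2$ and $n\ge2K-1$, every deterministic program that satisfies (1) has
$$
\text{weight}\ \ge\ Kn-\frac{K(K-1)}2, \tag{2}
$$
provided that the precision is large compared with the length of the program. The compensated Horner algorithm attains (2) for $K=2$. A second bound, $K(n+1-K)$, holds even if no value is charged more than $K$, however it is multiplied.

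These bounds are asymptotic in the precision, so they make no direct statement about binary64. They also leave programs free to use few products with multipliers of high degree.

Section 4 exploits that freedom, in the bit model and with arbitrary exponents. Put $\mathbf u=2^{-t}$ and $\operatorname{cond}(p,x)=\mathbf u^{1-K}$, and leave aside the cost of handling exponents. The earlier methods that we know have the following costs.

- Multiple precision Horner evaluation costs $\widetilde O(nKt)$, and so does the method of [10] at one point.
- Exact summation of the monomials [5] costs $\widetilde O(n^2t)$.
- Binary splitting [2] costs $\widetilde O(n(t+R))$ when all exponents are bounded by $R$. This is excellent for a short range, but quadratic for $R\approx nt$.

We obtain a faithful result deterministically in $\widetilde O(n\sqrt K\,t)$ for $K\le n$ (Theorem 11). With randomization we obtain the correctly rounded result in $\widetilde O(n^{3/2}t)$ for all inputs (Theorem 13).

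### 1.2 Notations

As in [12], we assume that neither overflow nor underflow occurs. Thus
$$
\mathbb F=\{m2^e: m,e\in\mathbb Z,\ |m|<2^t\},\qquad \mathbf u=2^{-t}.
$$
We write $\operatorname{RN}$ for rounding to nearest with ties to even, and $\gamma_k=k\mathbf u/(1-k\mathbf u)$. For a real $s\ne0$ we put $\langle s\rangle=\operatorname{sign}(s)2^{\lfloor\log_2|s|\rfloor}$, and $\langle0\rangle=0$. For $v\in\mathbb F\setminus\{0\}$, the numbers $v^-$ and $v^+$ are the midpoints between $v$ and its two neighbours in $\mathbb F$.

For $p(x)=\sum_{i=0}^na_ix^i$ with $x,a_i\in\mathbb F$, let
$$
\widetilde p(x)=\sum_i|a_i||x|^i,\qquad \operatorname{cond}(p,x)=\widetilde p(x)/|p(x)|.
$$
A faithful rounding of $r$ is $r$ itself if $r\in\mathbb F$, and otherwise one of the two consecutive elements of $\mathbb F$ that enclose $r$. Its relative error is less than $2\mathbf u$. We use the same criterion as [12].

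**Lemma 1** ([18]). *If $y=\operatorname{RN}(r)$ and $|\delta|<\frac{\mathbf u}2|y|$, then $y$ is a faithful rounding of $r+\delta$.*

## 2 From compensated Horner to floating point programs

### 2.1 Programs and their weight

A *program* for degree $n$ and precision $t$ is a finite tree with three kinds of nodes.

- An assignment computes $v=\operatorname{RN}(f)$, where $f$ is one of $y+z$, $y-z$, $yz$, $yz+w$ and $z/y$.
- A test branches on the sign of $y-z$.
- A leaf returns a value.

Operands are inputs, earlier values, or arbitrary constants of $\mathbb F$. The *length* is the largest number of nodes on a path. A division by zero counts as a failure.

The coefficients $a_i$ are *data*, and so is every value computed from at least one data operand. All other values are *parameters*; they are functions of $x$.

Each value has a formal *degree*. Constants have degree $0$, the argument $x$ has degree $1$, and data have degree $\infty$. For parameters, degrees add in a product and the maximum is taken in a sum. A quotient of parameters has the degree of its numerator if the divisor has degree $0$, and has degree $\infty$ otherwise. For instance, the two halves of $x$ in Dekker's splitting have degree $1$.

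The *factors* of $yz$ and of $yz+w$ are $y$ and $z$. The factors of $v=\operatorname{RN}(z/y)$ are $y$ and $v$. Along a path, the *load* $\ell(z)$ of a data value $z$ is the largest degree of a value that is paired with $z$ as the other factor of an operation. It is $0$ if there is none. The *weight* of the path and its *truncated weights* are
$$
W=\sum_{z\text{ data}}\ell(z),\qquad W_k=\sum_{z\text{ data}}\min(\ell(z),k).
$$

Additions, tests, products by constants and all computations on $x$ alone therefore carry no weight. The exact product $\operatorname{TwoProd}(z,x)$ consists of $h=\operatorname{RN}(zx)$ and $\operatorname{RN}(zx-h)$, so it contributes $1$. Dekker's version returns the same pair, and we identify the two.

A program is *of Horner type* if no load exceeds $1$. Its weight is then the number of data values that it multiplies by $x$ or by another parameter of degree $1$. The algorithms of [3, 8, 12] and the double-double Horner algorithm are of this type.

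Let $C\ge2$. A program is *$(K,C)$-accurate* if
$$
|y-p(x)|\le C\mathbf u\,|p(x)|\qquad\text{whenever}\qquad \operatorname{cond}(p,x)\le \mathbf u^{1-K}/C,
$$
where $y$ is its output. This is weaker than being faithful on the same inputs. For a suitable $C$ it is also weaker than (1).

The compensated Horner algorithm has weight $2n-1$: it performs $n$ exact products, and $n-1$ products in the correcting term. By [12] it is $(2,9n^2)$-accurate for large $t$.

### 2.2 A $K$-fold Horner algorithm

We first recall what Horner-type programs achieve. The transformation VecSum [14] uses only additions and subtractions. It turns a list of $N$ floating point numbers into their rounded recursive sum and a list of $N-1$ errors. The exact sum is preserved, and the moduli of the errors add up to at most $\gamma_{N-1}$ times the sum of the input moduli. An empty list has sum $0$. The next algorithm follows the approach of [3].

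**Algorithm 1.** $K$-fold Horner algorithm

```
function y = HornerK(p, x)
  h = (a_n)
  for i = n-1 : -1 : 0
    q = list of a_i and of the pairs TwoProd(h_l, x), for h_l in h
    for l = 1 : K
      [h_l, q] = VecSum(q)
    end
  end
  [s, q] = VecSum(h)
  repeat K-1 times: [s, q] = VecSum(q, s)
  y = RN(s + rounded sum of q)
```

**Theorem 2.** *For $K\ge2$, Algorithm 1 is of Horner type and has weight at most $Kn-K+1$. There is $C=C(n,K)$ such that, for large $t$, it is faithful whenever $\operatorname{cond}(p,x)\le\mathbf u^{1-K}/C$.*

*Proof.* The first step multiplies one value by $x$, and each later step multiplies at most $K$.

Implied constants below depend on $n$ and $K$. Let $\sigma_i$ be the sum of the moduli in the list $q$ formed at step $i$. This step discards $O(\mathbf u^K)\sigma_i$ and leaves $\sum|h_l|\le(1+O(\mathbf u))\sigma_i$. By induction $\sigma_i|x|^i=O(\widetilde p(x))$. Hence the final exact sum $S=\sum h_l$ satisfies $|S-p(x)|=O(\mathbf u^K)\widetilde p(x)$.

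Let $e_k$ be the sum of the moduli in $q$ after the $k$-th final sweep. Then $e_1=O(\mathbf u)\widetilde p(x)$ and $e_{k+1}\le\gamma_K(|S|+2e_k)$. Thus $e_K=O(\mathbf u)|S|+O(\mathbf u^K)\widetilde p(x)$. The number rounded in the last line therefore differs from $p(x)$ by $O(\mathbf u^2)|p(x)|+O(\mathbf u^K)\widetilde p(x)$. For large $C$ and $t$, Lemma 1 applies. ∎

## 3 A lower bound for faithful rounding

We evaluate at $x=\xi+\varepsilon$, where $\xi$ is a small integer and $\varepsilon$ is slightly larger than $\mathbf u$. For integer coefficients, the successive words of $p(x)$ are then the Taylor coefficients of $p$ at $\xi$. An accurate program must therefore notice any small change of $p$ that is not divisible by $(X-\xi)^K$.

If its weight is too small, a counting argument produces unnoticed changes that depend on $\xi$ polynomially, with degree less than $K$. This is impossible for nonzero multiples of $(X-\xi)^K$.

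The last idea is a form of the classical degree theory of rational vector spaces [7]. Our task is to carry it through roundings and tests.

### 3.1 Parameters are polynomials on a progression

**Lemma 3.** *For every $T$ there is $\kappa>0$ with the following property. Let $H$ be large in terms of $T$, and suppose that $\xi+\varepsilon\in\mathbb F$ for $\xi=1,\dots,H$. For every program of length at most $T$, there is an arithmetic progression of at least $H^\kappa$ such integers $\xi$ on which every parameter $y$ of finite degree agrees with a real polynomial in $\xi$ of degree at most $\deg y$.*

Here parameters are computed at $x=\xi+\varepsilon$ regardless of the tests. Subtrees below a division by a zero constant are ignored.

*Proof.* We use [9, Lemma 2.2]. For every $k$ there is $\kappa_k>0$ such that, for every real polynomial of degree at most $k$, every progression of $N$ integers contains a progression of length $\Omega_k(N^{\kappa_k})$ on which that polynomial has diameter at most $1/10$ modulo $1$.

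The tree has at most $3^T$ nodes, and finite degrees are at most $2^T$. By induction along the tree, it suffices to prove the following. If $f$ has degree $k\ge1$, a long progression of length $N$ contains one of length $N^{\Omega_k(1)}$ on which $\operatorname{RN}(f)$ is a polynomial of degree at most $k$.

Let $\mu$ be the maximum of $|f|$ on the interval spanned by the progression. By Markov's inequality for the derivative, $|f|\ge\mu/2$ on a subinterval of relative length $1/(4k^2)$. There $f$ has constant sign, and it crosses a boundary between binades at most $k$ times. After losing a constant factor in length, we may assume that $\langle f\rangle$ is constant. Put $g=2^{1-t}|\langle f\rangle|$. Then $\operatorname{RN}(f)$ is $g$ times the integer nearest to $f/g$, with ties to even.

Apply the quoted lemma successively to $2^jf/(2g)$, for $j=0,\dots,k$. On the resulting progression, $f/(2g)$ has diameter at most $2^{-k}/10$ modulo $1$. So
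$$
f/(2g)=m(\xi)+\theta+\eta(\xi),\qquad m(\xi)\in\mathbb Z,\quad |\eta(\xi)|\le2^{-k}/10,
$$
with $\theta$ constant. The differences of order $k+1$ of $m$ are integers of modulus at most $1/5$, so they vanish. Hence $m$ is a polynomial of degree at most $k$ on the progression.

The polynomial $f/g-2m$ varies there by less than $1$. Its nearest integer is therefore constant on each of at most $2k+1$ runs of consecutive points. On the longest run, $\operatorname{RN}(f)=g(2m+\text{constant})$. ∎

### 3.2 Perturbing an execution

We attach real numbers, called *margins*, to an execution.

- A test has the margin $y-z$.
- A computed data value $v=\operatorname{RN}(f)\ne0$ has the margins $v-\langle v\rangle$, $v-2\langle v\rangle$, $f-v^-$ and $f-v^+$. For a quotient, the last two are replaced by $z-yv^-$ and $z-yv^+$.
- A computed data value $v=0$ has the margins $v$ and $f$. For a quotient, $f$ is replaced by $z$.

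The *type* of the execution consists of its path and of the numbers $\langle s\rangle$, for all its values and margins $s$.

The type determines $\langle v\rangle$ and $v^\pm-v$. Regarding these as constants, we view each margin as an expression in the values. This expression is affine in the data, except possibly for the product of the two factors of an operation. The *unit* of a computed data value is $g_v=2^{1-t}|\langle v\rangle|$, or $1$ if $v=0$.

**Lemma 4.** *There is $c=c(n,T)$ with the following property, for $t\ge4$. If $\langle\cdot\rangle$ takes at most $2t+1$ values on each input, then a program of length at most $T$ has at most $t^c$ types.*

*Proof.* Reveal the type in the order of execution. Each new number is a rounded quotient, or a possibly rounded sum of at most three terms. Each term has at most $2t+2$ significant bits, and its exponent is already known to within $2$.

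Group together the terms whose exponents are linked by gaps of at most $3t$. A nonzero group sum is at least the last bit of one of its terms, and it dominates all lower groups. So the exponent of a nonzero sum is within $O(t)$ of the exponent of one of its terms. This leaves $O(t)$ choices for each of $O(n+T)$ numbers. ∎

**Lemma 5.** *In an execution, keep $x$ and change the data values. Suppose that the new coefficients lie in $\mathbb F$, that each computed data value $v$ changes by an element of $2g_v\mathbb Z$, and that no divisor changes. Suppose also that each margin expression keeps its sign in $\{-,0,+\}$. Then the new values form an execution along the same path.*

*Proof.* We argue by induction along the path. Tests keep their outcomes. A zero value remains the exact result of its operation.

Let $v\ne0$. Its first two margins show that either $v$ is unchanged, or the old and new values both lie strictly inside the same binade. So the new value is in $\mathbb F$, its distances to its midpoints are unchanged, and its significand has the same parity.

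The last two margins show that the exact result of the operation keeps its position relative to these midpoints, including in the case of a tie. It therefore rounds to the new value. ∎

### 3.3 Ill-conditioned test inputs

Fix $2\le K\le n$ and a $(K,C)$-accurate program of length at most $T$. Choose a set $I\subseteq\{K,\dots,n\}$ and integers $\lambda_i\ge0$, with $\lambda_i=0$ for $i<K$. All vectors $b=(b_0,\dots,b_n)$ below vanish outside $\{0,\dots,K-1\}\cup I$. Define $d_m$ by
$$
\sum_ib_iZ^{\lambda_i}(Y+Z)^i=\sum_{m\ge0}d_m(b,Y)Z^m. \tag{3}
$$
Each $d_m$ is linear in $b$, has integer coefficients, and has degree at most $n$ in $Y$.

Take $H=t^h$, where the integer $h=h(n,T)$ is so large that $H^\kappa\ge2nt^c$. Here $\kappa$ and $c$ come from Lemmas 3 and 4. Put
$$
G=(n+1)(H+1)^n,\qquad \varepsilon=2^{\lceil\log_2(12CG^3)\rceil}\,\mathbf u,\qquad \Delta=\Big\lfloor\frac1{48G^3\varepsilon}\Big\rfloor .
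$$
From now on $t$ is large, and implied constants depend only on $n$, $T$ and $C$. Thus $G=t^{O(1)}$ and $\Delta=2^tt^{-O(1)}$.

To an integer $1\le\xi\le H$ and an integer vector $b$ we associate the input
$$
x=\xi+\varepsilon\in\mathbb F,\qquad a_i=b_i\varepsilon^{\lambda_i}.
$$
The unit of $a_i$ is defined to be $\varepsilon^{\lambda_i}$. By (3), $p(x)=\sum_md_m(b,\xi)\varepsilon^m$. Both $|d_m(b,\xi)|$ and $\widetilde p(x)$ are at most $G\|b\|_\infty$.

We call $b$ a *test vector at $\xi$* if $|b_i|\le\Delta$ for $i\in I$ and
$$
d_0(b,\xi)=\dots=d_{K-2}(b,\xi)=0,\qquad d_{K-1}(b,\xi)=\Delta .
$$
Given the $b_i$ with $i\in I$, these equations prescribe the $K$ Taylor coefficients at $\xi$ of $\sum_{i<K}b_iX^i$. The prescribed values are integers of modulus at most $2G\Delta$. Hence there are exactly $(2\Delta+1)^{|I|}$ test vectors at $\xi$, and each has $\|b\|_\infty\le2G^2\Delta$.

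**Lemma 6.** *Let $b$ be a test vector at $\xi$, and let $\delta$ be an integer vector with $\|\delta\|_\infty\le\Delta/(2G)$.*

1. *The vector $b+\delta$ gives a floating point input with condition number at most $\mathbf u^{1-K}/C$.*
2. *The output $y$ on $b$ satisfies $|y\varepsilon^{1-K}-\Delta|\le1/4$.*
3. *If the outputs on $b$ and $b+\delta$ are equal, then $d_m(\delta,\xi)=0$ for all $m<K$.*

*Proof.* Write $d_m$ for $d_m(b+\delta,\xi)$. We have $\|b+\delta\|_\infty\le3G^2\Delta<2^t$, so the coefficients lie in $\mathbb F$. Moreover,
$$
|d_m|,\ \widetilde p(x)\le3G^3\Delta\le\frac1{16\varepsilon},\qquad |d_{K-1}-\Delta|\le\frac\Delta2 .
$$
Let $m\le K-1$ be the first index with $d_m\ne0$. Then $p(x)=\varepsilon^m(d_m+\theta)$ with $|\theta|\le1/8$.

If $m<K-1$, then $|p(x)|\ge\frac78\varepsilon^{K-2}\ge42\Delta\varepsilon^{K-1}$. If $m=K-1$, then $\frac14\Delta\varepsilon^{K-1}\le|p(x)|\le2\Delta\varepsilon^{K-1}$. In both cases
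$$
\operatorname{cond}(p,x)\le12G^3\varepsilon^{1-K}\le\mathbf u^{1-K}/C .
$$
This proves the first claim, so the output $y'$ on $b+\delta$ has relative error at most $C\mathbf u$.

If $m<K-1$, it follows that $|y'|\ge21\Delta\varepsilon^{K-1}$. If $m=K-1$, then $|y'\varepsilon^{1-K}-d_{K-1}|\le1/4$, because $2C\mathbf u\Delta\le1/8$. Taking $\delta=0$ gives the second claim. Finally, $y'=y$ forces $m=K-1$ and $d_{K-1}=\Delta$, which gives the third. ∎

### 3.4 The counting argument

For $1\le r<n$, let $V_r$ be the rational vector space of vectors $b(Y)$ of polynomials of degree at most $r$ such that
$$
d_m(b(Y),Y)=0\quad\text{identically, for all } m<K .
$$

**Lemma 7.** *For large $t$, some test vector follows a path with*
$$
W_{r+1}\ \ge\ (r+1)|I|-\dim V_r .
$$

*Proof.* **A common type.** Take the progression of Lemma 3. At each of its points $\xi$, choose the type that is most frequent among the test vectors. By Lemma 4 and the choice of $H$, one type is chosen on a set $J$ of $2n$ points.

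We consider only executions on test vectors of this type. At each point of $J$ there are at least $2^{t|I|}t^{-O(1)}$ of them. On their common path, put $w(v)=\min(\ell(v),r+1)$, so that $W_{r+1}=\sum_vw(v)$.

**Interpolation.** Fix distinct $\xi_0,\dots,\xi_r\in J$. Let
$$
\Lambda_\nu(Y)=Q\prod_{\mu\ne\nu}\frac{Y-\xi_\mu}{\xi_\nu-\xi_\mu},\qquad Q=2\prod_{0\le j<k\le r}|\xi_j-\xi_k| .
$$
These polynomials have even integer coefficients. Choose $\Gamma=t^{O(1)}$ that bounds the sum of the moduli of all their coefficients, and also bounds $\sum_\nu|\Lambda_\nu(\xi)|$ for $1\le\xi\le H$.

A *tuple* consists of one execution at each $\xi_\nu$. If the data value $v$ equals $v_\nu$ in the $\nu$-th execution, put
$$
v(Y)=\sum_\nu\Lambda_\nu(Y)v_\nu\in2g_v\mathbb Z[Y].
$$
Define $b(Y)$ in the same way. The *label* of the tuple records:

- (a) for every data value $v$, the coefficients of $v(Y)$ of degree greater than $r-w(v)$;
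- (b) the $r+1$ outputs;
- (c) for each execution, the integers $\lfloor2\Gamma s/|\langle s\rangle|\rfloor$ for its nonzero margins $s$, and the integers $\lfloor2G\Gamma b_i/\Delta\rfloor$.

Part (a) contains $W_{r+1}$ coefficients, each with at most $2^tt^{O(1)}$ possible values. Part (b) has $t^{O(1)}$ possible values, by Lemma 6 and because $\Delta\ge2^tt^{-O(1)}$. So has part (c). Therefore some label is shared by at least
$$
2^{t((r+1)|I|-W_{r+1})}\,t^{-O(1)} \tag{4}
$$
tuples.

Subtract the polynomials of one fixed such tuple from those of any tuple with that label. Call the differences $\delta v(Y)$ and $\delta b(Y)$. Different tuples give different $\delta b(Y)$. By (a),
$$
\deg\delta v\le r-w(v), \tag{5}
$$
where a negative bound means that $\delta v=0$. We claim that $\delta b\in V_r$.

**The change of a margin has degree at most $r$.** Let $\xi\in J$. Take any execution of our type at $\xi$, and add $\delta v(\xi)$ to every data value $v$. We show that each margin $s$ changes by $\delta s(\xi)$, for a polynomial $\delta s$ of degree at most $r$ that does not depend on the chosen execution.

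This is clear for terms that are a constant times a data value, and for terms without data. It remains to consider the product of a data value $z$ and its cofactor $y$.

- If $\deg y\ge r+1$, then $\delta z=0$ by (5). If $y$ is itself data, then also $\delta y=0$. The product does not change.
- Otherwise $y$ is a parameter, equal on $J$ to a polynomial $\varphi$ of degree at most $\deg y\le w(z)$. The product changes by $\varphi(\xi)\,\delta z(\xi)$, and $\deg(\varphi\,\delta z)\le r$ by (5).

**The change of a margin is small.** Let $s_\nu$ and $s'_\nu$ be the values of $s$ in the $\nu$-th executions of the two tuples. A data value with $\delta v=0$ is equal in these two executions. The two cases above therefore also give $\delta s(\xi_\nu)=Q(s_\nu-s'_\nu)$. Since $\deg\delta s\le r$,
$$
\delta s(Y)=\sum_\nu\Lambda_\nu(Y)(s_\nu-s'_\nu).
$$
If the margin is zero in our type, then $\delta s=0$. Otherwise (c) gives $|\delta s(\xi)|\le|\langle s\rangle|/2$. In both cases the margin keeps its sign.

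In the same way, (c) gives $\|\delta b(\xi)\|_\infty\le\Delta/(2G)$, so the new coefficients lie in $\mathbb F$ by Lemma 6. A divisor that is data has infinite load, so it does not change. By Lemma 5, the new values form an execution along the same path.

By (b), the output does not change. Lemma 6 now gives $d_m(\delta b(\xi),\xi)=0$ for all $m<K$ and all $\xi\in J$. The polynomial $d_m(\delta b(Y),Y)$ has degree at most $r+n<2n$, so it is zero. This proves the claim.

**Comparison.** The coefficients of $\delta b$ are integers of modulus at most $2^tt^{O(1)}$. An element of $V_r$ is determined by a suitable fixed set of $\dim V_r$ of its coefficients. So there are at most $2^{t\dim V_r}t^{O(1)}$ possible $\delta b$. Comparing this with (4) proves the lemma for large $t$. ∎

### 3.5 Optimality of compensated Horner

**Theorem 8.** *Let $2\le K\le n$, $T\ge1$ and $C\ge2$. There is $t_0=t_0(n,T,C)$ such that, for $t\ge t_0$, every $(K,C)$-accurate program of length at most $T$ has the following properties.*

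1. *Some input with integer coefficients follows a path with $W_K\ge K(n+1-K)$.*
2. *If $n\ge2K-1$, some input follows a path with $W\ge W_n\ge Kn-K(K-1)/2$.*

*Proof.* For the first claim, take $I=\{K,\dots,n\}$, all $\lambda_i=0$, and $r=K-1$. Substitute $Z=X-Y$ in (3). A vector $b$ lies in $V_r$ only if $(X-Y)^K$ divides $\sum_ib_i(Y)X^i$. A nonzero multiple of $(X-Y)^K$ has degree at least $K$ in $Y$. Hence $V_r=0$, and Lemma 7 gives the bound.

For the second claim, take $I=\{n-K+1,\dots,n\}$, $\lambda_{n-l}=l$ for $0\le l<K$, and $r=n-1$. Substitute $Z=Y(X-1)$ in (3). For $b\in V_r$ we obtain, over $\mathbb Q(Y)$,
$$
\sum_{i<K}b_iY^iX^i+Y^n\sum_{l<K}b_{n-l}(X-1)^lX^{n-l}\equiv0\pmod{(X-1)^K}.
$$
Both $(X^i)_{i<K}$ and $((X-1)^lX^{n-l})_{l<K}$ are bases of $\mathbb Q[X]/(X-1)^K$. Therefore $b_i=Y^{n-i}\beta_i$ for $i<K$, where $(\beta_i)$ is the image of $(b_{n-l})$ under an invertible constant matrix.

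The condition $\deg b_i\le n-1$ forces $\deg\beta_i<i$. Hence $\dim V_r\le\sum_{i<K}i=K(K-1)/2$, and Lemma 7 gives the bound. ∎

**Corollary 9.** *Under the same condition on $t$, the following hold.*

1. *For $n\ge3$, a $(2,C)$-accurate program has weight at least $2n-1$, the weight of the compensated Horner algorithm.*
2. *For $n\ge3$, a program that is faithful on all inputs has weight at least $3n^2/8$. If it is of Horner type, it performs at least that many multiplications or divisions on some input.*
3. *If no load exceeds $D\ge1$, a $(K,C)$-accurate program performs at least $K(n+1-K)/D$ multiplications or divisions on some input.*

*Proof.* Use the second bound with $K=2$, and then with $K=\lfloor(n+1)/2\rfloor$. The last claim follows from the first bound. ∎

**Table 1.** Least possible weight for $K$-fold accuracy, for $n\ge2K-1$ and large $C$ and $t$.

| $K$ | 2 | 3 | 4 |
|---|---|---|---|
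| Lower bound (Theorem 8) | $2n-1$ | $3n-3$ | $4n-6$ |
| Upper bound (Theorem 2) | $2n-1$ | $3n-2$ | $4n-3$ |

**Remark 1.** The argument needs $t$ to be large compared with $T$. For $x$ in a fixed binade, $t$ tests determine $x$, which can then be replaced by a constant.

When $x$ is the only parameter of positive degree, Lemma 3 is not needed. All the exponents in the proof are then polynomial in $n+T$, so $t_0$ is polynomial in $n+T+\log C$.

**Remark 2.** Theorem 8 is not a superlinear bound on the number of operations of unrestricted programs. A product by $x^K$ contributes $K$ to $W_K$. Indeed, once powers of $x$ are allowed, all Taylor coefficients can be computed with $O(n)$ multiplications and divisions in exact arithmetic [19].

## 4 Faithful and correct rounding for arbitrary condition numbers

For $K\le n/2$, Corollary 9 shows that $O(n\sqrt K)$ products require loads of order at least $\sqrt K$. We now give algorithms that use powers of $x$ of this degree.

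Here we count bit operations on a random access machine. Exponents of the inputs have at most $E$ bits, and $\widetilde O$ hides powers of $\log(ntE)$. Write $x=m2^e\ne0$ with $|m|<2^t$. A *term* is a number $\alpha m^i2^f$, where $\alpha$ and $f$ are integers, $|\alpha|<2^{t+1}$, $0\le i\le n$, and $f$ has $O(E+\log(nt))$ bits. Every monomial $a_ix^i$ is a term.

### 4.1 Block Horner algorithm

The next lemma uses the baby steps and giant steps of Paterson and Stockmeyer [17]. The baby steps are kept exact and short, so that adding a term does not cost the full precision.

**Lemma 10.** *Let $t\le P\le\widetilde O(nt)$. The sum of at most $n+2$ terms $\tau_j$ can be computed with error at most $2^{-P}\sum|\tau_j|$ in $\widetilde O(n\sqrt{Pt}+nE)$ bit operations.*

*Proof.* Put $s=\lceil\sqrt{P/t}\,\rceil$ and $P'=P+\lceil\log_2(n+2)\rceil+4$. Compute $m,\dots,m^s$ exactly, at cost $\widetilde O(s^2t)=\widetilde O(P)$.

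The $k$-th block consists of the terms with $ks\le i<(k+1)s$, divided by $m^{ks}$. Each of these numbers has $O(st)$ significant bits and is computed exactly at cost $\widetilde O(st)$.

Let $\mu$ be their largest modulus in the block. Truncate each of them to a multiple of $2^{-P'}\langle\mu\rangle$. Add the positive ones and the negative ones in two separate accumulators of $P'+O(\log n)$ bits. An addition touches $O(st)$ bits apart from carries. Each further carry clears a bit that was set earlier, so the amortized cost is $O(st)$. Subtract the accumulators and round to $P'$ bits.

Finally, combine the block sums by Horner's rule in $m^s$, rounding each operation to $P'$ bits.

The truncations contribute an error of at most $(n+2)2^{-P'}\sum|\tau_j|$. By the standard analysis of Horner's rule, the roundings contribute at most $4(2n+1)2^{-P'}\sum|\tau_j|$. The total is less than $2^{-P}\sum|\tau_j|$.

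Apart from exponents, the cost is $\widetilde O(nst+(n/s+1)P)=\widetilde O(n\sqrt{Pt})$. ∎

**Algorithm 2.** Adaptive faithful evaluation

```
function y = BlockHornerFaithful(p, x)
  compute rho with p~(x) <= rho <= 2 p~(x), by Lemma 10
  for P = 2t, 4t, 8t, ...
    r = approximation of p(x) given by Lemma 10 with parameter P
    y = RN(r)
    if 2^(-P) rho < (u/2)|y| then return y
  end
```

**Theorem 11.** *If $\operatorname{cond}(p,x)\le\mathbf u^{1-K}$ with $1\le K\le n$, Algorithm 2 returns a faithful rounding of $p(x)$ in $\widetilde O(n\sqrt K\,t+nE)$ bit operations. It is deterministic and does not need to know $K$.*

*Proof.* A returned value is faithful by Lemma 1. If $P\ge Kt+4$, then $2^{-P}\widetilde p(x)\le\mathbf u|p(x)|/16$. Hence $|y|\ge|p(x)|/2$ and the test succeeds. Summing the costs given by Lemma 10 proves the bound. ∎

### 4.2 Removing the condition number

With long exponents, cancellations may continue far beyond $nt$ bits. We locate their end without computing them. The tools are the splitting of a sum at large gaps, as in [4], and bisection with fingerprints, as in the comparison protocol of [13].

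**Lemma 12.** *Let $S$ be a sum of at most $n+2$ terms. A randomized algorithm using $\widetilde O(n^{3/2}t+nE)$ bit operations returns, with probability at least $1-1/(3n)$, a number $A$ with $|S-A|\le\frac{\mathbf u}4|A|$. Such an $A$ has the sign of $S$.*

*Proof.* Write $\tau_j=\alpha_jm^{i_j}2^{f_j}$ and sort the terms so that $f_1\ge f_2\ge\cdots$. Put
$$
N=(n+1)t+1+\lceil\log_2(n+2)\rceil,\qquad L=N+t+4 .
$$
Then $\sum_j|\alpha_jm^{i_j}|\le2^N$. The partial sums $S_j=\tau_1+\dots+\tau_j$ satisfy
$$
S_j\in2^{f_j}\mathbb Z,\qquad \sum_{l>j}|\tau_l|\le2^{f_{j+1}+N}. \tag{6}
$$

We shall test $O(n)$ integers for zero, each having $O(nL)$ bits. We do this modulo a random prime of $O(\log(nt))$ bits. Each nonzero integer has $O(nL)$ prime divisors. With a large enough implied constant, all tests are therefore correct with probability at least $1-1/(3n)$. Reducing one term modulo the prime costs $\widetilde O(t)$.

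**Large gaps.** Cut the list wherever $f_j-f_{j+1}>L$. After division by its smallest power $2^{f_j}$, the sum of a group is an integer of $O(nL)$ bits. Test these sums for zero. If all vanish, return $0$.

Otherwise keep only the first group whose sum $S'$ is nonzero. By (6), $|S-S'|\le2^{N-L}|S'|$. Renumber the terms of this group from $1$ to $M$.

**Testing a partial sum.** Call $j$ *small* if $-2^L\le2^{-f_j}S_j<2^L$. The index $1$ is small.

To test $j$, note that terms with $f_l>f_j+L$ contribute multiples of $2^{L+1}$ to $2^{-f_j}S_j$. The other terms with $l\le j$ contribute integers whose moduli add up to at most $2^{L+N}$. Lemma 10 with $P=L+N+2$, followed by rounding to an integer, gives their sum exactly. This costs $\widetilde O(n^{3/2}t+nE)$.

We thus obtain the residue $v_j\in[-2^L,2^L)$ of $2^{-f_j}S_j$ modulo $2^{L+1}$. The index $j$ is small exactly when $2^{-f_j}S_j-v_j=0$, and we test this modulo the prime. When $j$ is small, we know $S_j=v_j2^{f_j}$ exactly.

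**Bisection.** If $M$ is small, return $A=S_M=S'$. Otherwise bisect, keeping a small left endpoint and a right endpoint that is not small. No monotonicity is needed. After $O(\log n)$ tests we reach a small $j$ such that $j+1$ is not small.

Compute $A=S_j+\tau_{j+1}$ exactly. This involves $O(L)$ bits, because $f_j-f_{j+1}\le L$. We have $|A|\ge2^{f_{j+1}+L}$, so (6) gives $|S'-A|\le2^{N-L}|A|$.

In both cases $|S-A|\le3\cdot2^{N-L}|A|\le\frac{\mathbf u}4|A|$. ∎

**Theorem 13.** *For all floating point coefficients and arguments with $t$-bit significands and $E$-bit exponents, a Monte Carlo algorithm returns $\operatorname{RN}(p(x))$ with probability at least $1-1/n$, in $\widetilde O(n^{3/2}t+nE)$ bit operations.*

*Proof.* The case $x=0$ is trivial. Apply Lemma 12 to the monomials. If $A=0$, return $0$.

Otherwise $y=\operatorname{RN}(A)$ is faithful by Lemma 1. The midpoints $y^-$ and $y^+$ are terms with $i=0$. Two more applications of Lemma 12 give the signs of $p(x)-y^-$ and $p(x)-y^+$. These signs determine $\operatorname{RN}(p(x))$, including in the case of a tie. ∎

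## 5 Conclusion

In a precision that is large compared with the program, and for $n$ large compared with $K$, $K$-fold accuracy multiplies the weight of polynomial evaluation by $K$, up to a term independent of $n$. Tests, arbitrary constants and error-free transformations do not change this. For doubled accuracy and $n\ge3$, the compensated Horner algorithm has exactly the least possible weight. In the same setting, Horner-type programs need quadratically many products to be faithful on every input.

Multiplying by powers of $x$ removes this obstacle. In the bit model it gives a deterministic faithful evaluation whose overhead grows like $\sqrt K$ for $K\le n$. It also gives a randomized correctly rounded evaluation in subquadratic time, whatever the condition number and the exponents. We have not measured the practical speed of these algorithms.

Three questions remain open.

- Our count treats the two halves of an exact product as one operation. Are $3n-O(1)$ multiplications necessary for doubled accuracy in Horner-type programs when they are counted separately?
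- Can Theorem 13 be made deterministic?
- Can its exponent $3/2$ be lowered?
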